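# The Detection Boundary for Serial Dependence in Object-Valued Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how weak the serial dependence in a time series of random objects can be while remaining detectable. Dependence among $w$ observations, at arbitrary lags, is measured by the Wasserstein distance from independence. For every totally bounded metric space and every mixing time $\tau$, we find the minimax separation rate up to logarithmic factors. In dimension $p$ it is
$$n^{-1/2}+\tau/n+(\sqrt\tau/n)^{2/(wp)}.$$
The familiar effective sample size $n/\tau$ therefore gives the wrong answer. For real-valued series, pairwise dependence of size about $n^{-1/2}$ remains detectable for all mixing times up to $\sqrt n$. If the $\beta$-mixing coefficients decay like $k^{-r}$, the minimax exponent is $\min\{1/2,\ r/(1+r),\ 2/(wp)\}$ for every $r>0$. One test attains all these rates. It uses only pairwise distances, has guaranteed finite-sample level, and needs no knowledge of the lags, the dimension or the mixing rate. No negative type condition is imposed on the metric.

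## 1 Introduction

Curves, covariance matrices, networks and probability distributions are often recorded over time and analysed as points of a metric space. Most methods for such data assume independent observations, so one needs a way of checking that assumption. Jiang, Gao and Shao (2024) gave a general one. They combined the auto-distance covariance of Zhou (2012) with the metric-space theory of Lyons (2013), and obtained a test that is consistent against pairwise dependence at any lag. Their result covers spaces of strong negative type and series whose $\beta$-mixing coefficients decay at some polynomial rate.

Consistency does not tell us how much dependence may be present when a test accepts. The answer should reflect the geometry of the objects and the memory of the series. It should also indicate at what resolution objects ought to be compared, which is part of the problem of choosing the metric that Jiang et al. leave open. This paper gives that answer, up to logarithmic factors.

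Omnibus tests of serial independence include those of Hong (1999), Fokianos and Pitsillou (2017), Davis et al. (2018) and Li, Xu and Zhou (2026). Khaleghi and Lugosi (2021) give strongly consistent tests based on estimated mixing coefficients. Rate-optimal procedures are known for autocorrelation (Guay et al., 2013) and for testing the transition matrix of a finite Markov chain (Daskalakis et al., 2018; Wolfer and Kontorovich, 2020). For independent replicates of a pair, minimax theories of independence testing were developed by Berrett et al. (2021), Albert et al. (2022) and Kim et al. (2022). Zhou and Müller (2025) and Tan, Li and Xue (2026) treat replicated pairs of random objects. Closest to our work are Do Ba et al. (2011) and Deng, Li and Wu (2017), who test in Wasserstein distance from an i.i.d. sample. The latter obtain nearly sharp bounds, in terms of covering numbers, for testing a known law on a general metric space. We know of no corresponding theory for serial independence, where the marginal law is unknown and the sample is dependent under the alternative.

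One might expect the i.i.d. rates to carry over with $n$ replaced by $n/\tau$, where $\tau$ is the mixing time. We show that this is false. At a resolution that distinguishes $N$ objects, the smallest detectable departure from independence of $w$ observations is, in total variation and up to logarithms,
$$
\Big(\frac{N^{w/2}}{n}\Big)^{1/2}+\frac{N^{w/2}\sqrt\tau}{n}+\frac{\tau}{n}. \tag{1}
$$
The first term is the classical one and does not involve $\tau$. The second comes from series assembled from a stock of patterns too large for any pattern to be seen twice. The third comes from regimes too rare to be seen at all. The Wasserstein boundary is obtained by multiplying (1), capped at one, by the resolution and maximizing over resolutions.

The gain over $n/\tau$ has a simple source. Long memory can make a statistic fluctuate far more than its mean, but those fluctuations are themselves evidence against independence. We turn this observation into a proof with the help of blockwise wild bootstrap replicates, which we use as additional test statistics (Lemmas A.4 and A.5).

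Several ingredients are borrowed. The reduction to nested partitions follows Do Ba et al. and Deng et al. Splitting heavy cells is due to Diakonikolas and Kane (2016), and collision statistics go back to Goldreich and Ron (2000). One of our three lower bounds adapts Paninski (2008). Lemma A.4 is in the spirit of the Hoffmann-Jørgensen inequality for U-statistics (Giné and Zinn, 1992).

Throughout, $w\ge2$ and $\alpha\in(0,1/4]$ are fixed, and $\ell=\log(n/\alpha)$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $w$. For vectors on a finite set, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the usual norms, and $e_u$ is the unit vector at $u$.

Section 2 sets up the problem. Section 3 constructs the test and states the main results, and Section 4 works out examples. Section 5 concludes. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Measuring serial dependence

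Let $(\Omega,d)$ be a separable metric space with $d\le1$. An unbounded metric may be replaced by $\min(d,1)$. We give $\Omega^w$ the maximum metric. Let $X=\{X_t\}_{t\in\mathbb Z}$ be strictly stationary with marginal law $\nu$.

**Definition 2.1.** The serial dependence of order $w$ is
$$
\Delta_w(X)=\sup_{t_1<\dots<t_w}\ \sup_{f}\Big\{\mathbb Ef(X_{t_1},\dots,X_{t_w})-\int f\,\mathrm d\nu^{\otimes w}\Big\},
$$
where $f$ ranges over the 1-Lipschitz functions on $\Omega^w$.

The inner supremum is a 1-Wasserstein distance. Thus $\Delta_w=0$ exactly when any $w$ observations are independent, and $X$ is i.i.d. exactly when this holds for every $w$.

**Remark 2.1.** The auto-distance covariance at lag $k\neq0$ is $V(k)=\iint d(x,x')d(y,y')\,\mathrm d\mu(x,y)\,\mathrm d\mu(x',y')$, where $\mu$ is the law of $(X_0,X_k)$ minus $\nu^{\otimes2}$. The integrand is 2-Lipschitz in $(x,y)$, so $|V(k)|\le4\Delta_2$. In a space of strong negative type, $\Delta_2>0$ is precisely the alternative of Jiang et al. (2024). Taking $w>2$ also covers dependence that is invisible to pairs.

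### 2.2 Geometry and memory

The series takes values in a closed, totally bounded set $\mathcal M\subset\Omega$, which the test does not know. As a normalization, $\mathcal M$ contains two points at distance greater than $1/2$. Let $N(\delta)$ be the largest number of points of $\mathcal M$ with all mutual distances greater than $\delta$. We say that $\mathcal M$ has *dimension* $p>0$ if $N(\delta)\asymp\delta^{-p}$ on $(0,1]$.

Let $\beta(k)$ be the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$ and the product of their laws. We consider two classes of stationary $\mathcal M$-valued series:
$$
\mathcal P_n(\tau)=\{X:\beta(\tau)\le\tau/n\},\qquad
\mathcal Q(r,\beta_0)=\{X:\beta(k)\le\beta_0k^{-r}\text{ for all }k\ge1\}.
$$
The first contains every series with $\beta(\tau)=0$. With $\tau=\lceil t\log n\rceil$, it also contains every series with $\beta(k)\le e^{-k/t}$. The second is the mixing condition used by Jiang et al.

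### 2.3 The detection boundary

We observe $X_1,\dots,X_n$ and test $H_0$: the series is i.i.d., with unspecified marginal law.

**Definition 2.2.** For a class $\mathcal P$, the detection boundary $\varepsilon_n^*(\mathcal P)$ is the infimum of those $\varepsilon$ for which some test has level $\alpha$ under $H_0$ and power at least $1-\alpha$ against every $X\in\mathcal P$ with $\Delta_w(X)\ge\varepsilon$.

## 3 Test statistics and the detection boundary

Put $L=\lceil\ell\rceil$, $m=\lfloor n/(4L+4)\rfloor$, $J=\lceil\log_2n\rceil$ and $\delta_j=2^{-j}$. Take $2L+2$ segments of length $m$ from the sample, discarding $m$ observations between consecutive segments. The first two segments define a discretization, and the others form $L$ pairs. If $m<3$, we never reject.

### 3.1 Test statistics at a fixed resolution

*Cells.* For $0\le j\le J$, go through the first segment in time order, and keep a point if its distance from every point already kept exceeds $\delta_j$. This gives a set $\mathcal C_j$ of $N_j\le\min\{m,N(\delta_j)\}$ centres, with $N_0=1$.

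Let $\pi_J(x)$ be the point of $\mathcal C_J$ nearest to $x$. For $j<J$, let $\pi_j(x)$ be the point of $\mathcal C_j$ nearest to $\pi_{j+1}(x)$. Ties are broken by time order. The *cell* of $x$ at level $j$ is $\pi_j(x)$ if $d(x,\mathcal C_j)\le\delta_j$, and is an extra symbol $\dagger$ otherwise.

*Reference law.* For $c\in\mathcal C_j$, let $\hat q(c)$ be the fraction of the second segment lying in cell $c$, and set $\hat q(\dagger)=0$. Split $c$ into $n_c=1+\lfloor N_j\hat q(c)\rfloor$ *letters*, and split $\dagger$ into $n_\dagger=N_j$ letters. Each observation receives a uniformly chosen letter of its cell, using independent randomization. Call this letter $W_t$, and let $\nu_j$ be its law given the two segments, for an independent observation from $\nu$.

Give each letter of $c$ the mass $q_j=\hat q(c)/n_c$. There are at most $3N_j$ letters, and $q_j$ is a sub-probability vector with $\|q_j\|_\infty\le1/N_j$.

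*Contrasts.* A *pattern* is a tuple $\mathbf k=(0=k_1<\dots<k_v)$ with $2\le v\le w$. Put $K=N_j^v$ and $Q=q_j^{\otimes v}$. Then
$$
Q\text{ is a sub-probability vector on at most }3^wK\text{ points, and }\|Q\|_\infty\le1/K. \tag{2}
$$
Choose a block length $b$ with $k_v\le b\le m/3$. Put $B=\lfloor m/(3b)\rfloor$ and $I_i=\{3b(i-1)+1,\dots,3b(i-1)+b\}$ for $i\le B$.

Fix a pair of segments, and index time from 1 in each. In the first member, form
$$
U_t=(W_{t+k_1},\dots,W_{t+k_v}),\qquad Y_i=\sum_{t\in I_i}(e_{U_t}-Q),\qquad S=\sum_{i\le B}Y_i .
$$
Define $U'_t$, $Y_i'$ and $S'$ in the same way from the second member. With independent random signs $\zeta_i,\zeta_i'$, let
$$
T=\langle S,S'\rangle,\qquad T^*=\Big\langle\sum_i\zeta_iY_i,\sum_i\zeta'_iY'_i\Big\rangle,\qquad T^\circ=\Big\langle S,\sum_i\zeta'_iY'_i\Big\rangle .
$$
Here $T$ is a centred count of coincidences between the two segments, and $T^*$, $T^\circ$ are blockwise wild bootstrap replicates of it. Set $\Lambda=C_0\ell^{2w}$ and $\theta=\Lambda m/\sqrt K$. We say that $(j,\mathbf k,b)$ *signals* on this pair if
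$$
\max(|T|,|T^*|,|T^\circ|)>\theta,\quad\text{or}\quad\max_i\big(\|Y_i\|_2^2\vee\|Y_i'\|_2^2\big)>\Lambda b,\quad\text{or}\quad\|S\|_\infty>\Lambda\big(1+\sqrt{m/K}\big).
$$

### 3.2 The multiscale test

**Algorithm 3.1.** Scan all levels $0\le j\le J$, all powers of two $b\le m/3$, and all patterns with $k_v\le b$ and $N_j^v\le m^2$. Reject $H_0$ if some $(j,\mathbf k,b)$ signals on one of the $L$ pairs.

For fixed $w$, the running time is polynomial in $n$.

**Theorem 3.1.** *There is a constant $C_0$, depending only on $w$, for which Algorithm 3.1 has level $\alpha$ for every $n$ and every i.i.d. law on $\Omega$.*

We fix this $C_0$. To describe the power, define
$$
\eta(\delta)=\Big(\frac{N(\delta)^{w/2}}{n}\Big)^{1/2}+\frac{N(\delta)^{w/2}\sqrt\tau}{n}+\frac\tau n,\qquad
\rho_n(\tau)=\sup_{0<\delta\le1}\delta\min\{1,\eta(\delta)\},
$$
and
$$
R_n(\tau)=\sum_{j=0}^J\delta_j\min\{1,\ell^{w+1}\eta(\delta_j)\}\le C\ell^{w+2}\rho_n(\tau).
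$$

**Theorem 3.2.** *Let $1\le\tau\le n$. If $X\in\mathcal P_n(\tau)$ and $\Delta_w(X)\ge CR_n(\tau)$, then Algorithm 3.1 rejects with probability at least $1-C\ell^{-w}$.*

Our main result is that no test does substantially better, on any space.

**Theorem 3.3.** *For $n\ge n_0(w,\alpha)$, every $\mathcal M$ as in Section 2.2, and $2w\le\tau\le n$,*
$$
c\,\rho_n(\tau)\ \le\ \varepsilon_n^*\big(\mathcal P_n(\tau)\big)\ \le\ C\ell^{w+2}\rho_n(\tau).
$$
*The lower bound holds already for the series with $\beta(\tau)=0$.*

For polynomial mixing, it is not enough to substitute a value of $\tau$ in Theorem 3.2. At fine resolutions the optimal blocks are so short that they remain dependent. The same test is nevertheless optimal.

**Theorem 3.4.** *Suppose $\mathcal M$ has dimension $p$, and let $r,\beta_0>0$. Put*
$$
\kappa=\min\Big\{\frac12,\ \frac r{1+r},\ \frac2{wp}\Big\}.
$$
*For all large $n$,*
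$$
c\,n^{-\kappa}\le\varepsilon_n^*\big(\mathcal Q(r,\beta_0)\big)\le C\ell^{w+2}n^{-\kappa},
$$
*where the constants may also depend on $r$, $\beta_0$ and $\mathcal M$. Algorithm 3.1 attains the upper bound, with power tending to one uniformly.*

**Remark 3.1.** Theorem 3.3 shows that scanning over resolutions loses only logarithmic factors against a test that knows $\mathcal M$ and $\tau$. One can also scan over a list of $n^a$ candidate metrics by using level $\alpha n^{-a}$ for each. This multiplies $\ell$ by at most $1+a$. The combined test has power as soon as the condition of Theorem 3.2 holds for one metric on the list.

## 4 Examples

### 4.1 Finite-dimensional objects

If $\mathcal M$ has dimension $p$, then
$$
\rho_n(\tau)\asymp n^{-1/2}+\frac\tau n+\Big(\frac{\sqrt\tau}{n}\Big)^{2/(wp)}. \tag{3}
$$
To see this, treat the three terms of $\eta$ separately. Each contributes a power of $\delta$ until it reaches one, so its contribution is largest at $\delta=1$ or where it reaches one.

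For a bounded real-valued series and $w=2$, the boundary is $n^{-1/2}+\tau/n$ up to logarithms. For a compact body of $q\times q$ positive definite matrices, (3) holds with $p=q(q+1)/2$. This includes the affine-invariant Riemannian metric, because negative type plays no role.

Thinning the sample is strictly worse. The lower bound in part (b) of the proof of Theorem 3.3 depends only on the number of observations used. Hence a test based on $O(n/\tau)$ preselected observations cannot beat $(\tau/n)^{1/2}+(\tau/n)^{2/(wp)}$.

### 4.2 Categorical series

For $N$ categories with the discrete metric, $\Delta_w$ is a total variation distance, and $\rho_n(\tau)$ is the minimum of one and (1). Up to logarithmic factors, the sample size needed to detect $\Delta_w\ge\varepsilon$ is
$$
\frac{N^{w/2}}{\varepsilon^2}+\frac{N^{w/2}\sqrt\tau}{\varepsilon}+\frac\tau\varepsilon .
$$
Thinning requires order $\tau N^{w/2}/\varepsilon^2$ observations.

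### 4.3 Distributional series

Let $\mathcal M$ be the set of distributions on $[0,1]$ with the 2-Wasserstein metric. Through quantile functions, this is a class of bounded monotone functions in $L_2[0,1]$, so $\log N(\delta)\asymp1/\delta$ as $\delta\to0$ (Birman and Solomjak, 1967).

Fix $a\in(0,1)$ and let $2w\le\tau\le n^{a}$. For $\delta\ge C'/\log n$ with $C'$ large, $\eta(\delta)$ is at most a negative power of $n$. For $\delta=c'/\log n$ with $c'$ small, $\eta(\delta)\ge1$. Theorems 3.2 and 3.3 then give
$$
\varepsilon_n^*\big(\mathcal P_n(\tau)\big)\asymp1/\log n,
$$
with no logarithmic gap. Here the size of the space determines the boundary, and the memory affects only the constant.

## 5 Conclusion

We have found the detection boundary for serial dependence of any fixed order, in terms of the packing numbers of the space and the mixing time of the series. One distance-based test attains it throughout, up to logarithmic factors.

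The results have limits. We have not determined the exact powers of the logarithm. Our thresholds come from concentration inequalities and are conservative, so a practical version would need resampling calibration and numerical study. Finally, the argument relies on the null hypothesis having no memory. It does not cover testing independence at one lag while allowing dependence at others.

## Appendix A Auxiliary Lemmas

We use two standard consequences of the definition of $\beta$ (see Yu, 1994). Let $Z_1,\dots,Z_B$ be functions of successive stretches of the series, where each stretch starts at least $k$ steps after the previous one ends.

* **(M1)** Their joint law is within total variation distance $(B-1)\beta(k)$ of the product of their laws.
* **(M2)** If $Z_i$ is finite-valued with law $\mu$, and $\mu_i$ is its conditional law given $Z_1,\dots,Z_{i-1}$, then $\mathbb E\|\mu_i-\mu\|_1\le2\beta(k)$.

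Independent randomization of the letters affects neither fact.

In Lemmas A.3–A.5, the first two segments are held fixed at arbitrary values in $\mathcal M$, and the other segments are independent copies of $(X_1,\dots,X_m)$. We write $P=P_j^{\mathbf k}$ for the law of $U_t$.

**Lemma A.1.** *Assume $H_0$ and let $x\ge1$. With probability at least $1-3n(J+1)e^{-x}$, we have $\|\nu_j-q_j\|_\infty\le Cx/\sqrt{mN_j}$ for all $j$.*

*Proof.* Let $h_t$ be the $\nu$-mass of the points farther than $\delta_j$ from the centres kept after $t$ steps, with $h_0=1$. Let $D_t$ indicate that the $t$-th point is kept. Then $\mathbb E(e^{-D_t}\mid\text{past})\le e^{-h_{t-1}/2}$, so
$$\mathbb E\exp\Big(\tfrac12\sum_{t\le m}h_{t-1}-N_j\Big)\le1.$$
Since $h_t$ decreases, $\nu(\dagger)=h_m\le2(N_j+x)/m$ with probability at least $1-e^{-x}$. Each letter of $\dagger$ then has mass at most $4x/m$.

For $c\in\mathcal C_j$, Bernstein's inequality given the first segment yields
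$$|\hat q(c)-\nu(c)|\le C\big\{\sqrt{x\hat q(c)/m}+x/m\big\}$$
with probability at least $1-2e^{-x}$. Divide by $n_c\ge\max\{1,\sqrt{N_j\hat q(c)}\}$, use $N_j\le m$, and take a union bound. ∎

**Lemma A.2.** *Assume $H_0$ and condition on the first two segments. Let $f$ be a fixed function, and let $a_t\in\{0,\pm1\}$ be fixed weights, $h$ of which are nonzero. With probability at least $1-2w^2e^{-x}$,*
$$
\Big|\sum_ta_t\{f(U_t)-Pf\}\Big|\le C\big\{\sqrt{xhP(f^2)}+x\|f\|_\infty\big\}.
$$

*Proof.* Each $U_t$ shares an observation with at most $w(w-1)$ others. The indices can therefore be divided into $w^2$ classes within which the $U_t$ are independent. Apply Bernstein's inequality to each class. ∎

Call a pattern *$\tau$-short* if its consecutive gaps are at most $\tau$.

**Lemma A.3.** *Choose integers $\tau_0,\dots,\tau_J\ge1$. Let $E_j\le2$ be the maximum of $\|P_j^{\mathbf k}-q_j^{\otimes v}\|_1$ over all $\tau_j$-short patterns. Then*
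$$
\Delta_w(X)\le C\Big[\frac1n+\sum_{j=0}^J\delta_j\{E_j+\beta(\tau_j)\}\Big].
$$

*Proof.* Let $s=\|q_j\|_1$. The pattern $(0,1)$ is short. Passing to its first marginal and to its total mass gives $\|\nu_j-sq_j\|_1\le E_j$ and $1-s^2\le E_j$. Hence $\|\nu_j-q_j\|_1\le2E_j$. In particular, the cell $\dagger$ at level $j$ has $\nu$-mass at most $2E_j$. Moreover, $\|P_j^{\mathbf k}-\nu_j^{\otimes v}\|_1\le(1+2w)E_j$ for short patterns.

Cut an arbitrary pattern of length $w$ at its gaps exceeding $\tau_j$. By (M1),
$$\|P_j^{\mathbf k}-\nu_j^{\otimes w}\|_1\le C\{E_j+\beta(\tau_j)\}.$$
Outside $\dagger$, the letter of $x$ determines $\pi_j(x)$. The same bound, with a larger $C$, therefore holds for the distance between the law of $(\pi_jX_{k_1},\dots,\pi_jX_{k_w})$ and the product of its marginals.

Let $f$ be 1-Lipschitz, and apply $\pi_j$ coordinatewise. Then $f\circ\pi_0$ is constant, and $f\circ\pi_j-f\circ\pi_{j-1}$ is a function of $\pi_j$ bounded by $\delta_{j-1}$. Summing over $j$ gives the asserted bound for $f\circ\pi_J$.

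It remains to compare $f$ with $f\circ\pi_J$. Every centre lies within $\delta_J$ of $\mathcal C_J$. Considering the first level, if any, at which $x$ falls in $\dagger$, we obtain
$$
d(x,\pi_Jx)\le2\delta_J+\sum_{j=1}^J\delta_{j-1}\mathbf 1\{d(x,\mathcal C_j)>\delta_j\}.
$$
The $\nu$-integral of the right side is at most $2/n+4\sum_j\delta_jE_j$. ∎

Lemma A.3 does not require $q_j$ to be a good estimate. This is why dependence within the first two segments does no harm.

The next two lemmas show that a triple which rarely signals must have $P$ close to $Q$. In both, $h=Bb\in[m/6,m/3]$.

**Lemma A.4.** *Suppose the $2B$ blocks $(U_t)_{t\in I_i}$ and $(U'_t)_{t\in I_i}$ are replaced by independent copies. If the signal probability is then at most $1/200$, we have*
$$
\|P-Q\|_1\le C\Big\{\Big(\frac{\Lambda\sqrt K}{m}\Big)^{1/2}+\frac{\sqrt{\Lambda Kb}}{m}+\frac bm\Big\}.
$$

*Proof.* Put $z=2\theta+\Lambda b$ and $H=\sum_{i,i'}\langle Y_i,Y'_{i'}\rangle^2$. Given the data, $\mathbb E\,T^{*2}=H$ and $\mathbb E\,T^{*4}\le9H^2$. By the Paley–Zygmund inequality, $T^{*2}\ge H/4$ with conditional probability at least $1/16$. Hence the event
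$$
\mathcal E=\{\|Y_i\|_2^2\vee\|Y_i'\|_2^2\le z\text{ for all }i,\ \ |T|\le z,\ \ H\le z^2\}
$$
has probability at least $1-17/200$.

*Step 1: remove rare blocks.* Let $Y,Y'$ be independent copies of $Y_1$, and define
$$
f(y,y')=\langle y,y'\rangle^2\,\mathbf 1\{\|y\|_2^2\vee\|y'\|_2^2\le z\}\le z^2,\qquad g(y)=B\,\mathbb Ef(y,Y').
$$
Let $G=\{y:\|y\|_2^2\le z,\ g(y)\le4z^2\}$.

The sum $\sum_if(y,Y_i')$ has mean $g(y)$ and variance at most $z^2g(y)$. If $g(y)>4z^2$, Chebyshev's inequality shows that this sum exceeds $z^2$ with probability at least $5/9$. Thus, given that some $Y_i$ lies outside $G$, the event $\mathcal E$ fails with probability at least $1/2$. It follows that
$$
\mathbb P(\text{some }Y_i\notin G)\le34/200,\qquad\text{and hence}\qquad\mathbb P(Y\notin G)\le1/B. \tag{A.1}
$$
Put $\bar Y=Y\mathbf 1_G(Y)$. Define $\bar H$ and $\bar T$ from the truncated blocks. Then $\bar H\le H$, and $\bar T=T$ except with probability $68/200$. So each of the events $\bar H\le z^2$ and $|\bar T|\le z$ has probability at least $1/2$.

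*Step 2: bound the moments.* We use two elementary facts. If $\mathbb P(V\le x)\ge1/2$, then $\mathbb EV\le x+\sqrt{2\operatorname{Var}V}$. For a symmetric kernel $F$, the Hoeffding decomposition gives
$$
\operatorname{Var}\sum_{i,i'}F(Y_i,Y'_{i'})\le B^2\,\mathbb EF^2+2B^3\,\mathbb E\big[\{\mathbb E(F\mid Y)\}^2\big].
$$

Let $\sigma^2=\mathbb E\bar H$. The kernel $\langle\bar Y,\bar Y'\rangle^2$ is at most $z^2$, and its conditional mean is at most $4z^2/B$. Therefore $\operatorname{Var}\bar H\le9z^2\sigma^2$. This gives $\sigma^2\le z^2+3\sqrt2\,z\sigma$, so $\sigma\le5z$.

Next let $\bar y=\mathbb E\bar Y$ and $M=\mathbb E\bar T=B^2\|\bar y\|_2^2$. The matrix $\mathbb E\bar Y\bar Y^\top$ has Frobenius norm $\sigma/B$, so $\mathbb E\langle\bar Y,\bar y\rangle^2\le\sigma\|\bar y\|_2^2/B$. Therefore $\operatorname{Var}\bar T\le\sigma^2+2\sigma M$. This gives $M\le z+(50z^2+20zM)^{1/2}$, so $M\le25z$.

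*Step 3: restore the rare blocks.* We have $\mathbb EY=b(P-Q)$ and $\|Y\|_1\le2b$. By (2) and (A.1),
$$
\|P-Q\|_1\le\frac{\sqrt{3^wK}\,\|\bar y\|_2}{b}+\frac2B\le\frac{5\sqrt{3^wKz}}{h}+\frac{2b}{h}.
$$
Substituting $z$ completes the proof. ∎

**Lemma A.5.** *Let $K\ge m$, and keep the dependence between blocks within each segment. If the signal probability is at most $1/200$, then*
$$
\|P-Q\|_1^2\le C\Big\{\frac{\Lambda\sqrt K}{m}+\frac{\Lambda Kb}{m^2}+\beta(b)\Big\}.
$$

*Proof.* Write $\beta=\beta(b)$. Call $u$ *heavy* if $P(u)>3/K$, and *light* otherwise. Define
$$
\omega(u)=\min\Big\{1,\frac3{KP(u)}\Big\},\qquad\Gamma=\sum_u(\omega P^2-2PQ+Q^2)(u).
$$
By (2), $\Gamma\ge\sum_{\text{light}}(P-Q)^2+P(\text{heavy})/K$. The Cauchy–Schwarz inequality then gives $\|P-Q\|_1^2\le CK\Gamma$. It therefore suffices to bound $\Gamma$.

Let $Z_i=(U_t)_{t\in I_i}$ and $Z_i'=(U_t')_{t\in I_i}$, and let $\mu$ be their common law. Let $A=S+hQ$ be the vector of counts in the first member of the pair.

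*Step 1: the first segment.* Put $g=\omega P-Q$ and $F=\langle A,g\rangle-h\langle P-Q,Q\rangle$. Then
$$\mathbb EF=h\Gamma,\qquad \|g\|_\infty\le3/K,\qquad P(g^2)\le9\Gamma/K.$$
Write $F-\mathbb EF$ as a martingale over the blocks $Z_i$ plus a predictable part. The martingale has second moment at most $Bb^2P(g^2)$. By (M2), the predictable part has mean absolute value at most $2\beta B\cdot3b/K$. Thus
$$
\mathbb E|F-h\Gamma|\le3\sqrt{hb\Gamma/K}+6h\beta/K. \tag{A.2}
$$

*Step 2: the second segment.* For a block $z=(u_1,\dots,u_b)$, define
$$
\psi(z)=\sum_{s\le b}\{A(u_s)-hQ(u_s)-\langle S,Q\rangle\}.
$$
Define $\tilde\psi(z)\le\psi(z)$ by the same formula with $\omega A$ in place of $A$. Then
$$T=\sum_i\psi(Z_i'),\qquad T^\circ=\sum_i\zeta'_i\psi(Z'_i),\qquad \mu(\tilde\psi)=bF.$$
Since $|\langle S,Q\rangle|\le h/K$ and $\mathbb E\,\omega(u)A(u)\le3h/K$, we also have $\mathbb E|\tilde\psi(z)|\le5bh/K$ for every fixed $z$.

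Let $\psi^\flat(z)$ be the point of the interval $[\tilde\psi(z),\psi(z)]$ closest to zero. Thus $|\psi^\flat|\le\min(|\psi|,|\tilde\psi|)$. Let $\mu_i$ be the conditional law of $Z_i'$ given the earlier blocks of its segment. Then
$$
T\ge\sum_i\psi^\flat(Z_i')\ge M+hF-R, \tag{A.3}
$$
where
$$
M=\sum_i\{\psi^\flat(Z_i')-\mu_i(\psi^\flat)\},\qquad R=\sum_i\sum_z|\mu_i(z)-\mu(z)|\,|\tilde\psi(z)|.
$$
The $\mu_i$ depend only on the second segment, and $\tilde\psi$ only on the first. By independence and (M2),
$$
\mathbb ER\le10\beta h^2/K. \tag{A.4}
$$

*Step 3: the martingale.* Applying the Paley–Zygmund inequality to $T^\circ$ shows that $\sum_i\psi(Z'_i)^2\le4\theta^2$ except with probability $6/200$.

Condition on a first segment with $\|S\|_\infty\le2\Lambda$, so that $|\psi|\le4b\Lambda$. Stop the martingale $M$ when the running sum of $\psi^\flat(Z_i')^2$ first exceeds $4\theta^2$. The stopped martingale $\tilde M$ satisfies
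$$
\mathbb E\tilde M^2\le4\theta^2+16b^2\Lambda^2. \tag{A.5}
$$
It equals $M$ whenever $\sum_i\psi(Z'_i)^2\le4\theta^2$.

When there is no signal, $T\le\theta$ and $\|S\|_\infty\le2\Lambda$. Apply Markov's inequality at probability $1/10$ to each of (A.2), (A.4) and (A.5). The exceptional probabilities total less than one, so some outcome satisfies all these bounds. For that outcome, (A.3) gives
$$
h^2\Gamma\le C\big\{\theta+b\Lambda+\beta h^2/K+h\sqrt{hb\Gamma/K}\big\}.
$$
The last term can be absorbed into the left side at the cost of adding $Chb/K\le Cb$. Multiplying by $K/h^2$ completes the proof. ∎

The last lemma supplies the alternatives for the lower bounds. Take $2H$ points of $\mathcal M$ with mutual distances greater than $\delta$, and label them $(\sigma,a)\in\{\pm1\}\times\{1,\dots,H\}$. Let $s\ge w$ and $0<\lambda\le1/2$. Let $\Pi$ be a law on words of length $s$ that is invariant under reversing all signs at once.

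The *word process* is built as follows. Mark each time independently with probability $\lambda/s$. At every marked time whose $s-1$ predecessors are unmarked, start an independent word with law $\Pi$. These words do not overlap. Fill the remaining positions with independent uniform labels.

**Lemma A.6.** *The word process is stationary, with $\beta(2s)=0$ and $\beta(k)\le4\lambda$ for all $k\ge1$. For every $\vartheta:\{1,\dots,H\}^w\to[-1,1]$,*
$$
\Delta_w\ge\frac{\delta\lambda}{4s}\sum_{t=1}^{s-w+1}\mathbb E_\Pi\big[\sigma_t\,\sigma_{t+w-1}\,\vartheta(a_t,\dots,a_{t+w-1})\big].
$$

*Proof.* Attach a mark, a word and a uniform label independently to each time. Then $X_t$ is a fixed function of the variables at times $t-2s+2,\dots,t$. This gives stationarity and $\beta(2s)=0$.

Resampling the variables at times $t\le0$ produces a copy of $(X_t)_{t\ge1}$ that is independent of $(X_t)_{t\le0}$. The copy agrees with the original unless one of the two versions has a mark in $(-2s,0]$. Hence $\beta(1)\le4\lambda$.

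The function $f=\sigma_1\sigma_w\vartheta(a_1,\dots,a_w)$ is $(2/\delta)$-Lipschitz on the labelled points, and it extends to $\Omega^w$ with the same constant. By sign symmetry, it has mean zero under $\nu^{\otimes w}$. It also has conditional mean zero given any configuration of marks in which positions $1$ and $w$ do not belong to one word. Finally, a word starts at a given time with probability $(\lambda/s)(1-\lambda/s)^{s-1}\ge\lambda/(2s)$. ∎

## Appendix B Technical Proofs

**Proof of Theorem 3.1.** Take $x=C_1\ell$. We use at most $Cn^{C}$ events, each failing with probability at most $Ce^{-x}$. A sufficiently large $C_1=C_1(w)$ makes the total failure probability at most $\alpha$.

Condition on the signs and on the first two segments, and assume the conclusion of Lemma A.1. Since $P=\nu_j^{\otimes v}$ and $N_j\le\min(m,\sqrt K)$, the vector $g=P-Q$ satisfies
$$
\|P\|_\infty\le C\ell^w/K,\qquad\|g\|_\infty\le C\ell^wK^{-3/4}m^{-1/2}. \tag{B.1}
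$$
Every vector used by the test has the form $S_a=\sum_ta_t(e_{U_t}-Q)$, or its analogue $S'_a$, with weights $a_t\in\{0,\pm1\}$. Let $h\le m$ be the number of nonzero weights. Lemma A.2 for indicator functions, together with (B.1), gives
$$
\|S_a\|_\infty\le C\ell^w\big(1+\sqrt{h/K}\big).
$$
If $h\ge K$, sum the squares over the at most $3^wK$ coordinates. If $h<K$, use $\|S_a\|_2^2\le\|S_a\|_\infty\|S_a\|_1\le2h\|S_a\|_\infty$. In both cases $\|S_a\|_2^2\le C\ell^{2w}h$. These bounds control the second and third signal conditions.

For the first condition, write
$$
\langle S_a,S'_{a'}\rangle=\sum_ta'_t\{S_a(U'_t)-PS_a\}+\Big(\sum_ta_t'\Big)\langle S_a,g\rangle .
$$
Apply Lemma A.2 conditionally on $S_a$. Because $K\le m^2$, the first term is bounded in absolute value by
$$
C\big\{\sqrt{xm\|P\|_\infty}\,\|S_a\|_2+x\|S_a\|_\infty\big\}\le C\ell^{2w}m/\sqrt K .
$$
For the second term, $\langle S_a,g\rangle=\sum_ta_t\{g(U_t)-Pg\}+(\sum_ta_t)\|g\|_2^2$. Lemma A.2, (2) and (B.1) give
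$$
|\langle S_a,g\rangle|\le Cx\sqrt m\,\|g\|_\infty+3^wmK\|g\|_\infty^2\le C\ell^{2w}/\sqrt K .
$$
Thus no triple signals if $C_0$ is large enough. ∎

**Proof of Theorem 3.2.** Since $\Delta_w\le1$, the hypothesis forces $\ell^{w+1}\tau/n\le1/C$. Let $b$ be the smallest power of two with $b\ge100w\tau$. If $C$ is large, then $m\asymp n/\ell$ and $b\le m/3$.

By (M1), we may treat the segments as independent at a cost of $(2L+1)\beta(m)\le C\ell\tau/n\le C\ell^{-w}$ in probability. Fix the first two segments.

Suppose that every scanned triple $(j,\mathbf k,b)$ with $\mathbf k$ $\tau$-short signals on a given pair with probability less than $1/400$. Making the blocks independent changes this probability by at most $2B\beta(b)\le1/400$. Lemma A.4 then yields
$$
\|P_j^{\mathbf k}-q_j^{\otimes v}\|_1\le C\ell^{w+1}\eta(\delta_j).
$$
A short pattern is left unscanned only if $N_j^v>m^2$. In that case $\ell^{w+1}\eta(\delta_j)\ge c$, and the bound holds trivially.

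Apply Lemma A.3 with $\tau_j=\tau$. Since $1/n+\beta(\tau)\le2R_n(\tau)$, it gives $\Delta_w\le C'R_n(\tau)$, with $C'$ depending only on $w$. This contradicts the hypothesis once its constant exceeds $C'$.

Hence some triple, determined by the first two segments, signals with probability at least $1/400$ on each of the $L$ independent pairs. The test misses all of them with probability at most $(399/400)^L\le C\ell^{-w}$. ∎

**Proof of Theorem 3.3.** The upper bound follows from Theorems 3.1 and 3.2.

For the lower bound, it suffices to find a prior on series with $\beta(\tau)=0$ that has two properties. It gives mass at least $7/8$ to $\{\Delta_w\ge\varepsilon\}$. The averaged law of the sample is within total variation distance $1/4$ of an i.i.d. law. Indeed, a level-$\alpha$ test then has average power at most $1/2$, whereas power $3/4$ on $\{\Delta_w\ge\varepsilon\}$ would give at least $21/32$.

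We use three word processes, one for each term of $\eta$. In each case the i.i.d. law is uniform on the $2H$ labels.

*(a) A rare regime.* Take $H=1$, $\delta=1/2$, $s=\lfloor\tau/2\rfloor$ and $\lambda=s/(8n)$. Let each word be constant, with a random sign. The sample is i.i.d. uniform unless one of at most $2n$ relevant times is marked, which has probability at most $1/4$. Since $s-w+1\ge s/w$, Lemma A.6 with $\vartheta=1$ gives $\Delta_w\ge c\lambda\ge c\tau/n$.

In (b) and (c), fix $\delta$ with $N(\delta)\ge2$. Put $H=\lfloor N(\delta)/2\rfloor$ and $G=H^w\ge(N(\delta)/3)^w$.

*(b) A weak perturbation.* Take $s=w$ and $\lambda=1/2$. Draw $\vartheta$ uniformly from $\{\pm1\}^G$, and put
$$
\Pi(\sigma,a)=(2H)^{-w}\{1+\chi\,\vartheta(a)\sigma_1\sigma_w\},\qquad\chi^2=\min\{1,\sqrt G/(2n)\}.
$$
Lemma A.6 gives $\Delta_w\ge c\delta\lambda\chi$ for every $\vartheta$.

Reveal the marks and all the words that meet the sample; there are $n'\le n$ such words. The chi-squared divergence of their averaged law from the uniform law is
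$$
\mathbb E\big(1+\chi^2\langle\vartheta,\vartheta'\rangle/G\big)^{n'}-1\le\exp\{n^2\chi^4/(2G)\}-1\le e^{1/8}-1,
$$
where $\vartheta'$ is an independent copy of $\vartheta$. The total variation distance is therefore below $1/4$. This gives the lower bound $c\,\delta\min\{1,(\sqrt G/n)^{1/2}\}$.

*(c) A stock of patterns.* Take $s=\lfloor\tau/2\rfloor$. If $G<16s$, then $\sqrt{Gs}/n\le4s/n$, and (a) already gives the required bound. Otherwise, draw $M=\lfloor G/(16s)\rfloor$ independent uniform words of length $s$. Let $\Pi$ choose one of them uniformly and multiply its signs by an independent random sign. Put
$$\lambda=\min\{1/2,\ \sqrt{Gs}/(16n)\}.$$

The stock contains $M(s-w+1)\le G/16$ windows of length $w$. Two distinct windows, overlapping or not, have the same $a$-vector with probability $1/G$. By Markov's inequality, with probability at least $7/8$, at least half of the windows have an $a$-vector that occurs only once. For such a vector, let $\vartheta$ be the product of the first and last signs of its window. Set $\vartheta=0$ elsewhere. Lemma A.6 then gives $\Delta_w\ge c\delta\lambda$.

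Now average over the stock, conditioning on the marks and on the indices of the chosen words. If no index is used twice in the sample, the sample is exactly i.i.d. uniform. Since $M\ge G/(32s)$, a repetition has probability at most
$$
\frac{(2n\lambda/s)^2}{2M}\le\frac{64n^2\lambda^2}{sG}\le\frac14 .
$$
This gives the lower bound $c\,\delta\min\{1,\sqrt{G\tau}/n\}$.

Together, (a)–(c) bound $\varepsilon_n^*$ below by $c\,\delta\min\{1,\eta(\delta)\}$ whenever $N(\delta)\ge2$. Any remaining $\delta$ exceeds $1/2$ and contributes at most twice as much as $\delta=1/2$. ∎

**Proof of Theorem 3.4.** Constants may now depend on $r$, $\beta_0$ and $\mathcal M$. Put $\gamma=r/(1+r)$ and $\gamma_0=\min(\gamma,1/2)$.

*Upper bound.* Making the segments independent costs $(2L+1)\beta(m)\to0$. As in the proof of Theorem 3.2, it suffices to bound $\Delta_w$ under the assumption that every scanned triple signals with probability less than $1/400$.

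Define the nonincreasing function
$$
\tau(K)=\big\lceil\{n^2/\max(K,n)\}^{1-\gamma}\big\rceil,
$$
and put $\tau_j=\tau(N_j^w)$. Consider a $\tau_j$-short pattern with $K=N_j^v\le m^2$. Let $b$ be the smallest power of two exceeding $C_2\tau(K)$, where $C_2\ge w$ is a large constant. Then $k_v\le b$, and $b\le m/3$ for large $n$.

If $K\le n$, then $b\asymp n^{1-\gamma}$, and the choice of $C_2$ ensures $2B\beta(b)\le\beta_0nb^{-1-r}\le1/400$. So Lemma A.4 applies. In its bound,
$$
\frac{\sqrt{Kn^{1-\gamma}}}{n}=\Big(\frac{\sqrt K}n\Big)^{\gamma}\Big(\frac Kn\Big)^{(1-\gamma)/2}\le\Big(\frac{\sqrt K}n\Big)^{\gamma},\qquad\frac bn\le Cn^{-\gamma}.
$$
If $K>n$, then Lemma A.5 applies, and both $Kb/n^2$ and $\beta(b)$ are at most $C(K/n^2)^\gamma$. In either case,
$$
\|P-Q\|_1\le C\ell^{w+1}(\sqrt K/n)^{\gamma_0}.
$$
This bound is trivial when $K>m^2$. We also have $\beta(\tau_j)\le C\min\{1,(N_j^{w/2}/n)^{\gamma_0}\}$. Lemma A.3 now yields
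$$
\Delta_w\le C\ell^{w+1}\sum_{j=0}^J\delta_j\min\big\{1,(\delta_j^{-wp/2}/n)^{\gamma_0}\big\}.
$$
As a function of $\delta_j$, each summand is largest at $1$ or at $n^{-2/(wp)}$. Hence $\Delta_w\le C\ell^{w+2}n^{-\kappa}$.

*Lower bound.* By Lemma A.6, a word process lies in $\mathcal Q(r,\beta_0)$ whenever $4\lambda\le\beta_0(2s)^{-r}$. For a small constant $c$, construction (a) with $s=\lceil n^{1-\gamma}\rceil$ and $\lambda=cs/n$ meets this condition. It gives the lower bound $cn^{-\gamma}$.

Construction (b) meets the condition when $\lambda$ is a small constant. With $\delta=1/2$ it gives $cn^{-1/2}$. With $\delta\asymp n^{-2/(wp)}$, chosen so that $G\ge n^2$, it gives $cn^{-2/(wp)}$. ∎
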